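\documentclass{article}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\transp}{\mathsf{T}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\Rem}{\mathcal{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Optimal Gaussian Couplings and Sharp Concentration\\ for Multinoulli Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We couple Multinomial and Dirichlet vectors on $S$ outcomes with their Gaussian limit in $\ell_1$-norm. On the scale of counts, the remainder is $O(S+\ln(1/\delta))$ for every distribution and every sample size. When the first $n$ sample sizes are coupled at once and $3\le S\le n\le e^S$, the optimal worst-case remainder is $\Theta(S\sqrt{\ln(en/S)})$. We deduce the sharp $\ell_1$ concentration inequality and show that no estimator improves on its leading term. This determines the sample complexity of learning a discrete distribution to accuracy $\varepsilon$ up to a factor $1+O(\sqrt\varepsilon)$, uniformly in $S$ and in the confidence level.
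\end{abstract}

\section{Problem Formulation}
Let $p$ belong to the simplex $\Delta^S$ of distributions on $S\ge2$ outcomes. Let $\wh p_n\sim\frac1n\textit{Multinomial}(n,p)$ be the empirical distribution of the first $n$ terms of an i.i.d.\ sequence with law $p$. We also consider $\wh p_n\sim\textit{Dirichlet}(np)$, where $n\ge1$ may be any real number. Our object of study is the law of
\begin{equation}\label{eq:Zn}
Z_n:=\max_{v\in[0,D]^S}(\wh p_n-p)^\transp v=\frac D2\|\wh p_n-p\|_1 ,
\end{equation}
which bounds the estimation error along any vector $v\in[0,D]^S$, including a value function computed from the data. As $n\to\infty$, the vector $\sqrt n(\wh p_n-p)$ converges in law to
\[
G_p\sim\mathcal N(0,\Sigma_p),\qquad \Sigma_p=\mathrm{diag}(p)-pp^\transp .
\]
Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and universal, and they may change from line to line.

The standard upper bound, on which the analysis of UCRL~\citep{Jaksch10} relies, is the following.
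\begin{proposition}{\citep{weissman}}\label{prop:weissman}
In the Multinomial case, with probability at least $1-\delta$,
\[
\|\wh p_n-p\|_1\le\sqrt{\frac{2\ln\big((2^S-2)/\delta\big)}{n}} .
\]
\end{proposition}
\citet{agrawal} stated a version with no dependence on $S$. It was refuted by passing to the Gaussian limit.
\begin{proposition}{\citep{qian}}\label{prop:qian}
If $p$ is uniform, then with probability at least $1-\delta$,
\[
\|G_p\|_1\ge\sqrt{2(S-1)/\pi}-\sqrt{2\ln(2/\delta)} .
\]
\end{proposition}
These results do not identify the correct inequality. Prop.~\ref{prop:qian} concerns one distribution, one estimator and an infinite sample, and it does not match Prop.~\ref{prop:weissman}. For arbitrary estimators, the minimax radius is known to be of order $\sqrt{(S+\ln(1/\delta))/n}$~\citep[see][]{canonne}. When $S$ is fixed and $n\to\infty$, the empirical distribution is asymptotically minimax~\citep{dkw}, and the minimax expected error is equivalent to $\sqrt{2(S-1)/(\pi n)}$~\citep{kamath,han}.

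The usual way to carry a Gaussian statement over to finite samples is a coupling. Summing the classical approximations of the empirical process over $S$ cells gives the next result.
\begin{proposition}{\citep{kmt}}\label{prop:kmt}
Consider the Multinomial case with $n\ge2$, and let $B$ be a Brownian motion with covariance $\Sigma_p$. Each of the following bounds holds with probability at least $1-\delta$ under a suitable coupling:
\[
\|n(\wh p_n-p)-\sqrt n\,G_p\|_1\le CS\ln\frac n\delta,\qquad
\max_{t\le n}\|t(\wh p_t-p)-B(t)\|_1\le CS\ln(n)\ln\frac n\delta .
\]
\end{proposition}
Here the dimension multiplies the confidence term. For $\ln(1/\delta)=S$, the first bound is smaller than the deviation itself only when $n\gg S^3$. Better bounds are available for a single $n$. The result of \citet{emz} gives an expected remainder $O(S\sqrt{\ln n})$. When all the $p_i$ are comparable, the Haar expansions of \citet{rio94} and \citet{cattaneo} give the order $S+\ln(1/\delta)$ up to a logarithmic factor. For the whole trajectory, the multivariate theorem of \citet{zaitsev} has the right order $\ln n$ in fixed dimension, but it pays a large power of $S$ and depends on the conditioning of $\Sigma_p$.

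\textit{The sharp inequality.}
We ask whether the Gaussian limit describes $Z_n$ at every $p$ and every confidence level as soon as learning is possible, that is, when $n\gg S+\ln(1/\delta)$. We show that it does. We first find the optimal coupling remainder, both for one sample size (Thm.~\ref{thm:fixed}) and for the whole trajectory (Thm.~\ref{thm:uniform}). We then prove that the Gaussian quantile is a lower bound for every estimator, up to lower-order terms (Thm.~\ref{thm:quantile}), and we identify its worst case over $p$ (Thm.~\ref{thm:complexity}).

\section{Theoretical Analysis (the finite-sample case)}\label{sec:finite}
The plan is to generate the counts one outcome at a time from independent Gaussian variables, and to bound the moment generating function of the remainder along a fixed $v$. A union bound over the $2^S$ sign vectors then controls the $\ell_1$-norm.

We start in dimension one. The first lemma is a form of Tusn\'ady's inequality, and statements of this kind are known~\citep{bretagnolle,castelle,rio09}. We need constants that are uniform in all parameters, so we include a short proof. It uses Stein kernels, following an idea of \citet{chatterjee}.

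\begin{lemma}\label{lem:scalar}
Consider one of the following laws, with its parameter $\sigma\ge0$:
\begin{itemize}
\item $\textit{Binomial}(m,q)$, with $\sigma^2=mq(1-q)$;
\item the hypergeometric law of $m$ draws from $M$ balls of which $qM$ are marked, with $\sigma^2=mq(1-q)(1-m/M)$;
\item $\textit{Gamma}(a,1)$, with $\sigma^2=a$.
\end{itemize}
Let $g\sim\mathcal N(0,1)$. There is a function $X$ of $g$ with this law such that
\[
\E\exp\big(\lambda(X-\E X-\sigma g)\big)\le e^{C\lambda^2}\qquad\text{for all }|\lambda|\le c.
\]
\end{lemma}

Applying Lem.~\ref{lem:scalar} to each outcome in turn produces Gaussian terms with random variances, because each variance depends on how many samples are left. The next lemma shows that they can be replaced by deterministic variances with no logarithmic loss, however uneven the probabilities are. It also covers sampling without replacement, which we need for trajectories.

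\begin{lemma}\label{lem:block}
Let $\pi\in\Delta^S$. Either let $N\sim\textit{Multinomial}(m,\pi)$ and $\kappa=m$, or let $N$ be the counts of $m$ draws without replacement from an urn of $2m$ balls with composition $2m\pi$, and $\kappa=m/2$. There is a coupling of $N$ and $G_\pi$ such that, for all $v\in[-1,1]^S$ and $|\lambda|\le c$,
\[
\E\exp\big(\lambda\, v^\transp(N-m\pi-\sqrt\kappa\,G_\pi)\big)\le e^{CS\lambda^2}.
\]
\end{lemma}

Rare outcomes can be merged before applying Lem.~\ref{lem:block}. The remainder therefore depends only on the effective dimension
\[
S_n(p):=\sum_{i=1}^S\min\{1,\sqrt{np_i}\}\in[1,S].
\]

\begin{theorem}\label{thm:fixed}
Let $p\in\Delta^S$ and $n\ge1$.
\begin{enumerate}
\item[(i)] In both the Multinomial and the Dirichlet case, there is a coupling such that for all $\delta\in(0,1)$,
\[
\P\left(\Big\|\wh p_n-p-\frac{G_p}{\sqrt n}\Big\|_1> C\,\frac{S_n(p)+\ln(1/\delta)}{n}\right)\le\delta .
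\]
\item[(ii)] In the Multinomial case, if $\max_ip_i\le1/2$, then every coupling satisfies
\[
\E\Big\|\wh p_n-p-\frac{G_p}{\sqrt n}\Big\|_1\ge c\,\frac{S_n(p)}n .
\]
\end{enumerate}
\end{theorem}

Up to a constant, the remainder is at most the \emph{square} of the radius in Prop.~\ref{prop:weissman}. By (ii), its expectation has the optimal order for each such $p$ and each $n$.

In reinforcement learning the number of samples depends on the data, so one coupling has to serve all sample sizes. We obtain it by using Lem.~\ref{lem:block} inside the dyadic scheme of \citet{kmt}.

\begin{theorem}\label{thm:uniform}
Consider the Multinomial case. Let $n\ge S$ and $L=\ln(en/S)$, and let $B$ be a Brownian motion with covariance $\Sigma_p$. Define $\Rem(t)=t(\wh p_t-p)-B(t)$.
\begin{enumerate}
\item[(i)] For every $p\in\Delta^S$, there is a coupling such that for all $\delta\in(0,1)$,
\[
\P\left(\max_{t\le n}\|\Rem(t)\|_1>C\sqrt{SL\big(S+L+\ln(1/\delta)\big)}+C\ln(1/\delta)\right)\le\delta .
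\]
\item[(ii)] If $p$ is uniform and $S\ge3$, every coupling satisfies $\E\max_{t\le n}\|\Rem(t)\|_1\ge cS\sqrt L$.
\end{enumerate}
\end{theorem}

For $n\le e^S$ we have $L\le S+1$, so the two parts match and the optimal expected remainder is $\Theta(S\sqrt{\ln(en/S)})$. In high dimension, uniformity in time thus costs exactly the square root of a logarithm, whereas Prop.~\ref{prop:kmt} gives $S\ln^2n$. The lower bound adapts the multiscale test function that \citet{akt} introduced for matchings in the plane.

Thm.~\ref{thm:uniform} applies to any algorithm in an MDP with $S$ states and $A$ actions, since the transitions from each state-action pair can be drawn in advance. After $t$ visits to a pair, $(\wh p_t-p)^\transp v$ differs from $B(t)^\transp v/t$ by at most $D\|\Rem(t)\|_1/t$, for all $v\in[0,D]^S$ at once. Over $T$ steps these differences sum to $DS^2A$ times logarithmic factors. Hence the $\sqrt T$ term of the cumulative estimation error is determined by the Gaussian noise, however the value functions depend on the data.

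\section{Theoretical Analysis (the minimax case)}\label{sec:minimax}
We now turn the coupling into an inequality and ask whether another estimator could do better. For a random variable $Y$, let $Q_\delta(Y)=\inf\{t:\P(Y>t)\le\delta\}$. For a nonempty set $V\subseteq[-1,1]^S$ of test vectors, let $\|y\|_V=\sup_{v\in V}|v^\transp y|$. The full cube gives the $\ell_1$-norm.

\begin{theorem}\label{thm:quantile}
Let $p\in\Delta^S$, $\delta\in(0,1/2]$ and $\rho=\sqrt{(S+\ln(n/\delta))/n}$.
\begin{enumerate}
\item[(i)] In both the Multinomial and the Dirichlet case,
\[
\Big|Q_\delta\big(\|\wh p_n-p\|_V\big)-\frac{Q_\delta(\|G_p\|_V)}{\sqrt n}\Big|\le C\rho^2 .
\]
\item[(ii)] Let $\wt p$ be any estimator based on $n$ samples, possibly randomized. There is $q\in\Delta^S$ with $\|q-p\|_1\le C\rho^{2/3}$ such that, when the samples have law $q$,
\[
Q_\delta\big(\|\wt p-q\|_V\big)\ge\frac{Q_\delta(\|G_p\|_V)}{\sqrt n}-C\rho^{5/3}.
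\]
\end{enumerate}
\end{theorem}

Part (ii) is a finite-sample form of the local asymptotic minimax theorem of H\'ajek and Le Cam, with a remainder that is uniform in the dimension, the distribution, the set $V$ and the confidence level. As in the classical proof, we apply Anderson's inequality to a nearly Gaussian posterior. The Dirichlet case of Thm.~\ref{thm:fixed} supplies the approximation.

It remains to maximize the Gaussian quantile over $p$. Let $g_1,\dots,g_S$ be independent standard Gaussian variables and define
\[
\gamma_S(\delta)=\sup_{p\in\Delta^S}Q_\delta(\|G_p\|_1),\qquad
W_S=\frac1{\sqrt S}\sum_{i=1}^S|g_i|,\qquad w_S(\delta)=Q_\delta(W_S).
\]

\begin{lemma}\label{lem:worst}
For all $p\in\Delta^S$ and $t\ge0$, we have $\P(\|G_p\|_1>t)\le\P(W_S>t)$. Moreover, if $u$ is uniform on $2\lfloor S/2\rfloor$ outcomes and $\delta\in(0,1/2]$, then
\[
w_S(\delta)-C\le Q_\delta(\|G_u\|_1)\le\gamma_S(\delta)\le w_S(\delta).
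\]
\end{lemma}

Let $n^*(S,\varepsilon,\delta)$ be the least $n$ for which some estimator has $\ell_1$-error at most $\varepsilon$ with probability at least $1-\delta$, under every $p\in\Delta^S$.

\begin{theorem}\label{thm:complexity}
Let $S\ge2$ and $\delta\in(0,1/2]$. For all $p$ and $n$, in both the Multinomial and the Dirichlet case,
\begin{equation}\label{eq:sharp}
\P\left(\|\wh p_n-p\|_1>\frac{w_S(\delta)}{\sqrt n}+C\,\frac{S+\ln(n/\delta)}n\right)\le\delta .
\end{equation}
Furthermore, for all $\varepsilon\in(0,c]$,
\begin{equation}\label{eq:complexity}
n^*(S,\varepsilon,\delta)=\big(1+O(\sqrt\varepsilon)\big)\frac{\gamma_S(\delta)^2}{\varepsilon^2}
=\big(1+O(\sqrt\varepsilon)\big)\frac{\big(w_S(\delta)+O(1)\big)^2}{\varepsilon^2},
\end{equation}
and the empirical distribution attains this sample complexity.
\end{theorem}

The term $O(1)$ is negligible whenever $S\to\infty$ or $\delta\to0$. To compare with earlier bounds, let $S\to\infty$ and $\ln(1/\delta)/S\to y\in[0,\infty)$, and let $\Phi$ be the standard Gaussian distribution function. Cram\'er's theorem gives
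\[
\frac{w_S(\delta)}{\sqrt S}\to\psi(y):=\inf_{\lambda>0}\frac{y+\lambda^2/2+\ln(2\Phi(\lambda))}{\lambda}.
\]
Prop.~\ref{prop:weissman} corresponds to replacing $\ln(2\Phi(\lambda))$ by $\ln2$. The bounded-differences inequality, centered at the exact asymptotic mean, corresponds to replacing it by $\lambda\sqrt{2/\pi}$. Both are strictly loose for every $y>0$, while by Eq.~\ref{eq:complexity} no estimator improves on $\psi(y)$.

These results have some limits. The condition $n\gg S$ cannot be dropped: for uniform $p$ and $S=2n\to\infty$, the error $\|\wh p_n-p\|_1$ is twice the fraction of unseen outcomes and tends to $2/\sqrt e$, whereas the Gaussian prediction is $2/\sqrt\pi$. We have not optimized the universal constants. We do not claim that the exponent $5/3$ is optimal, nor that Thm.~\ref{thm:uniform}(i) is optimal for $n>e^S$.

\clearpage
\appendix
\section{Proofs for the finite-sample scenario}
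This section proves the statements of Sec.~\ref{sec:finite}. We write $h(p,q)=\|\sqrt p-\sqrt q\|_2$, with roots taken componentwise, and recall that $\|p-q\|_1\le2h(p,q)$. We use four elementary facts.

\medskip\noindent\textbf{(F1) A square root of $\Sigma_p$.}
Let $A_pz=(\sqrt{p_i}z_i)_{i\le S}-p\sum_i\sqrt{p_i}z_i$. Then $A_pA_p^\transp=\Sigma_p$. After enlarging the probability space, any copy of $G_p$ can thus be written as $A_pg$ with $g\sim\mathcal N(0,I_S)$. Since $v^\transp\Sigma_pv\le1$ on $[-1,1]^S$, we have $\|A_pz\|_1\le\|z\|_2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:lip}
\|(A_p-A_q)z\|_1\le\big(2h(p,q)+\|p-q\|_1\big)\|z\|_2\le4h(p,q)\|z\|_2 .
\end{equation}

\noindent\textbf{(F2) Sub-exponential variables.}
Write $Y\in\SE(\nu)$ if $\E e^{\lambda Y}\le e^{C\nu\lambda^2}$ for all $|\lambda|\le c$. In that case $\P(Y>C(\sqrt{\nu u}+u))\le e^{-u}$ for all $u>0$. By Cauchy--Schwarz, the sum of two variables in $\SE(\nu)$ is in $\SE(\nu)$, with new constants. A sum of $k$ adapted terms, each in $\SE(\nu)$ conditionally on the past, is in $\SE(k\nu)$.

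Suppose next that $Y$ is a sum of adapted terms which are centered Gaussian given the past, and let $U$ be the sum of their conditional variances. If $\E e^{cU}\le2^\nu$, then $Y\in\SE(\nu)$. Indeed, for $2\lambda^2\le c$, the Cauchy--Schwarz and Jensen inequalities give
\[
\E e^{\lambda Y}\le\big(\E e^{2\lambda Y-2\lambda^2U}\big)^{1/2}\big(\E e^{2\lambda^2U}\big)^{1/2}\le2^{\nu\lambda^2/c}.
\]

\noindent\textbf{(F3) A contraction.}
Suppose that finitely many nonnegative numbers satisfy $x_{k+1}\le x_k/\sqrt2+y_k$. Then $\|x\|_2\le\|x\|_2/\sqrt2+(x_0^2+\sum_ky_k^2)^{1/2}$, and so $\sum_kx_k^2\le12(x_0^2+\sum_ky_k^2)$.

\medskip\noindent\textbf{(F4) Square roots of counts.}
If $X$ has one of the laws in Lem.~\ref{lem:scalar} and has mean $\mu$, then
\begin{equation}\label{eq:root}
\P\big(|\sqrt X-\sqrt\mu|\ge u\big)\le2e^{-u^2},\qquad\text{hence}\qquad\E e^{(\sqrt X-\sqrt\mu)^2/3}\le2 .
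\end{equation}
To see this, let $\mathcal I(a,b)=a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. The Chernoff exponent of either tail at level $y$ equals $\mathcal I(\mu,y)$ for the Gamma law and is at least $\mathcal I(y,\mu)$ for the binomial law. The hypergeometric moment generating function is at most the binomial one~\citep[Thm.~4]{hoeffding}.

Now let $\wh\pi$ be the empirical distribution of $m$ draws from $\pi\in\Delta^S$, with or without replacement, or let $\wh\pi\sim\textit{Dirichlet}(m\pi)$ with $m>0$. Then
\begin{equation}\label{eq:hell}
\E\exp\big(m\,h(\wh\pi,\pi)^2/12\big)\le2^S .
\end{equation}
In the first two cases the counts $N_i$ are negatively associated~\citep{joagdev}. Thus the mean of a product of nonnegative functions $f_i(N_i)$, all monotone in the same direction, is at most the product of the means. We split each $(\sqrt{N_i}-\sqrt{m\pi_i})^2$ into its nondecreasing and nonincreasing parts, and apply Cauchy--Schwarz and Eq.~\ref{eq:root}. In the Dirichlet case, $\wh\pi=Y/\sum_iY_i$ with independent $Y_i\sim\textit{Gamma}(m\pi_i,1)$. Since $\sqrt{\wh\pi}$ is the unit vector closest to $\sqrt{Y/m}$,
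\begin{equation}\label{eq:gammahell}
m\,h(\wh\pi,\pi)^2\le4\sum_i\big(\sqrt{Y_i}-\sqrt{m\pi_i}\big)^2,
\end{equation}
and Eq.~\ref{eq:root} applies again.

\subsection{Proof of Lem.~\ref{lem:scalar}}
Let $\mu$ be the mean. If the law is a point mass, then $\sigma=0$ and there is nothing to prove. In the Gamma case let $\wt X=X-\mu$. In the discrete cases let $\wt X$ be $X-\mu$ plus an independent uniform variable on $(-\frac12,\frac12)$. Then $\wt X$ is centered, and its density $f$ is positive on an interval and zero outside it. On this interval define $\tau(w)=f(w)^{-1}\int_w^\infty yf(y)\,dy>0$. We claim that
\begin{equation}\label{eq:kernel}
|\tau(w)-\sigma^2|\le1+|w| .
\end{equation}
For the Gamma law, $\tau(w)=a+w$. For the other two laws, define
\begin{align*}
\text{binomial:}&\quad\alpha(k)=q(m-k),&&\beta(k)=(1-q)k,\\
\text{hypergeometric:}&\quad\alpha(k)=(qM-k)(m-k)/M,&&\beta(k)=k(M-qM-m+k)/M .
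\end{align*}
In both cases $\beta(k)-\alpha(k)=k-\mu$ and $\alpha(\mu)=\beta(\mu)=\sigma^2$. On the convex hull of the support $\alpha'\in[-1,0]$, so $\alpha(k)$ and $\beta(k)$ are within $|k-\mu|$ of $\sigma^2$. We also have $\alpha(k)\P(X=k)=\beta(k+1)\P(X=k+1)$, so by telescoping $\sum_{j>k}(j-\mu)\P(X=j)=\alpha(k)\P(X=k)$. For $w=k-\mu+u$ with $|u|<\frac12$, this gives
\[
\tau(w)=(\tfrac12+u)\alpha(k)+(\tfrac12-u)\beta(k)+\tfrac12(\tfrac14-u^2),
\]
which proves Eq.~\ref{eq:kernel}.

Let $\phi$ be the standard Gaussian density, and let $T$ be the increasing map such that $T(g)$ has density $f$. It is continuous and piecewise smooth, with $T'=\phi/f(T)$. By Eq.~\ref{eq:root} it grows at most quadratically. Define
\[
d(z)=T(z)-\sigma z,\qquad K(z)=\frac1{\phi(z)}\int_z^\infty T\phi .
\]
A change of variables gives $KT'=\tau(T)$. Moreover $\int_z^\infty d(y)\phi(y)\,dy=(K(z)-\sigma)\phi(z)$. For an even integer $r\ge2$ we integrate by parts. The boundary terms vanish because $d$ has polynomial growth and $\E d(g)=0$. With all functions evaluated at $g$,
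\[
\E d^r=(r-1)\,\E\big[d^{r-2}(T'-\sigma)(K-\sigma)\big]\le(r-1)\,\E\big[d^{r-2}(\sqrt{\tau(T)}-\sigma)^2\big],
\]
where we used $T'+K\ge2\sqrt{\tau(T)}$. H\"older's inequality yields $\|d\|_{L^r}\le\sqrt r\,\|\sqrt{\tau(T)}-\sigma\|_{L^r}$.

By Eq.~\ref{eq:kernel}, there is a number $b$ between $\sigma^2$ and $\tau(T)$ with $|b-\sigma^2|\le\sigma|g|$ and $|\tau(T)-b|\le1+|d|$. Hence $|\sqrt{\tau(T)}-\sigma|\le\sqrt{1+|d|}+|g|$, and
\[
\|d\|_{L^r}\le\sqrt{r(1+\|d\|_{L^r})}+r,\qquad\text{so}\qquad\|d\|_{L^r}\le3r+1 .
\]
Take $X=\mu+T(g)$, rounded to the nearest integer in the discrete cases. It has the required law. The variable $X-\mu-\sigma g$ is centered and has $L^r$-norm at most $3r+2$ for all even $r$. Expanding the exponential proves the lemma.

\subsection{Proof of Lem.~\ref{lem:block}}
We discard outcomes of probability zero. Let
\[
r_j=\sum_{i\ge j}\pi_i,\qquad R_j=\sum_{i\ge j}N_i,\qquad q_j=\frac{\pi_j}{r_j},\qquad s_j^2=r_jq_j(1-q_j).
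\]
For $j<S$, let $b_j\in\R^S$ have entries $0$ at $i<j$, $1$ at $i=j$, and $-\pi_i/r_{j+1}$ at $i>j$. Then $\|b_j\|_1=2$. Summing the increments of the martingale $\E[N\mid N_1,\dots,N_j]$ gives
\begin{equation}\label{eq:stick}
N-m\pi=\sum_{j<S}(N_j-q_jR_j)\,b_j .
\end{equation}
For a single multinoulli draw, this identity shows that $\Sigma_\pi=\sum_{j<S}s_j^2b_jb_j^\transp$. Fix $v\in[-1,1]^S$, and let $a_j=s_jv^\transp b_j$ for $j<S$ and $a_S=0$. The same covariance formula, applied to $\pi$ conditioned on $\{j,\dots,S\}$, gives
\begin{equation}\label{eq:carleson}
\sum_{i\ge j}a_i^2=r_j\,\mathrm{Var}_{i\sim\pi}(v_i\mid i\ge j)\le r_j .
\end{equation}

\textit{The coupling.}
Given $N_1,\dots,N_{j-1}$, the count $N_j$ is binomial or hypergeometric with mean $q_jR_j$. Write $y_j=R_j/r_j$. The parameter of Lem.~\ref{lem:scalar} is $\sigma_j^2=s_j^2y_j$ in the first case and $\sigma_j^2=s_j^2y_j(1-\frac{y_j}{2m})$ in the second. Take independent standard Gaussian variables $g_1,\dots,g_{S-1}$, generate each $N_j$ from $g_j$ by Lem.~\ref{lem:scalar}, and set $G_\pi=\sum_{j<S}s_jg_jb_j$. This construction does not depend on $v$. With $d_j=\sigma_j/s_j-\sqrt\kappa$, Eq.~\ref{eq:stick} gives
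\[
v^\transp(N-m\pi-\sqrt\kappa\,G_\pi)=\sum_{j<S}(v^\transp b_j)(N_j-q_jR_j-\sigma_jg_j)+\sum_{j<S}a_jd_jg_j .
\]
The first sum is in $\SE(S)$ by Lem.~\ref{lem:scalar}. In the second, $d_j$ is determined by $g_1,\dots,g_{j-1}$. By (F2), it suffices to prove that $U=\sum_ja_j^2d_j^2$ satisfies $\E e^{cU}\le2^S$.

\textit{The random variances.}
We have $|d_j|\le2|\sqrt{y_j}-\sqrt m|$. This is clear in the Multinomial case. Otherwise write $y_j=m(1+u)$ with $|u|\le1$. Then
\[
|d_j|=\sqrt{m/2}\,\big(1-\sqrt{1-u^2}\big)\le\sqrt{m/2}\,|u|,\qquad|\sqrt{y_j}-\sqrt m|\ge\frac{\sqrt m\,|u|}{1+\sqrt2},
\]
which gives the claim. Therefore $U\le4\sum_jw_jx_j^2$, where $w_j=a_j^2/r_j$ and $x_j=\sqrt{R_j}-\sqrt{mr_j}$.

Set $r_{S+1}=R_{S+1}=0$ and $j_0=1$. As long as $j_k\le S$, let $j_{k+1}$ be the first index with $r_{j_{k+1}}\le r_{j_k}/2$. This defines at most $S$ groups $J_k=\{j_k,\dots,j_{k+1}-1\}$. By Eq.~\ref{eq:carleson}, $\sum_{j\in J_k}w_j\le2$. For $j_k\le j\le j_{k+1}$,
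\[
x_j=\sqrt{r_j/r_{j_k}}\;x_{j_k}+\eta_{k,j},\qquad\text{where}\quad\eta_{k,j}=\sqrt{R_j}-\sqrt{R_{j_k}r_j/r_{j_k}} .
\]
Since $x_1=0$, (F3) gives $\sum_kx_{j_k}^2\le12\sum_k\eta_{k,j_{k+1}}^2$. It follows that
\[
\sum_jw_jx_j^2\le\sum_k\Big(4x_{j_k}^2+2\sum_{j\in J_k}w_j\eta_{k,j}^2\Big)\le\sum_k\Xi_k,\qquad
\Xi_k:=48\,\eta_{k,j_{k+1}}^2+2\sum_{j\in J_k}w_j\eta_{k,j}^2 .
\]
Given $(N_i)_{i<j_k}$, each $R_j$ with $j\ge j_k$ is binomial or hypergeometric with mean $R_{j_k}r_j/r_{j_k}$. The coefficients in $\Xi_k$ sum to at most $52$. By convexity and Eq.~\ref{eq:root}, $\E[e^{\Xi_k/156}\mid(N_i)_{i<j_k}]\le2$. Finally, $\Xi_k$ is determined by $(N_i)_{i<j_{k+1}}$, so these bounds multiply and $\E e^{U/624}\le2^S$.

\subsection{Proof of Thm.~\ref{thm:fixed}}
Let $\Rem=n(\wh p_n-p)-\sqrt n\,G_p$. We first prove (i) with $S$ in place of $S_n(p)$.

\textit{Multinomial case.}
We have $\|\Rem\|_1=\max_{v\in\{-1,1\}^S}v^\transp\Rem$. The claim follows from Lem.~\ref{lem:block}, the tail bound in (F2) with $u=\ln(2^S/\delta)$, and a union bound.

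\textit{Dirichlet case.}
By Lem.~\ref{lem:scalar}, we can construct independent variables $Y_i=np_i+\sqrt{np_i}\,g_i+\zeta_i\sim\textit{Gamma}(np_i,1)$ with $\zeta_i\in\SE(1)$. Let $\Lambda=\sum_iY_i$, $\wh p_n=Y/\Lambda$ and $G_p=A_pg$. Since $\Lambda(\wh p_n-p)=Y-\Lambda p$,
\[
\Rem=\zeta-p\sum_i\zeta_i+(n-\Lambda)(\wh p_n-p).
\]
Let $H=\sum_i(\sqrt{Y_i}-\sqrt{np_i})^2$. The triangle inequality gives $|\sqrt\Lambda-\sqrt n|\le\sqrt H$, so $|\Lambda-n|\le2\sqrt{nH}+H$. By Eq.~\ref{eq:gammahell}, $\|\wh p_n-p\|_1\le\min\{2,4\sqrt{H/n}\}$. Hence
\[
\|\Rem\|_1\le\sum_i\Big(2|\zeta_i|+10\big(\sqrt{Y_i}-\sqrt{np_i}\big)^2\Big).
\]
The summands are independent and have a uniformly bounded exponential moment. Thus $\E e^{c\|\Rem\|_1}\le C^S$, and Markov's inequality gives the claim.

\textit{Effective dimension.}
Merge the outcomes in $\mathcal L=\{i:np_i<1\}$ into one. At most $S_n(p)+1$ outcomes remain, and merging preserves the Multinomial, Dirichlet and Gaussian families. Couple the merged vectors as above, with remainder $\Rem'$, and complete each vector using its conditional law. Let $\Gamma=\sqrt n\sum_{i\in\mathcal L}|G_{p,i}|$. Since $n\wh p_n(\mathcal L)\le np(\mathcal L)+\Gamma+\|\Rem'\|_1$,
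\[
\|\Rem\|_1\le2\|\Rem'\|_1+2np(\mathcal L)+2\Gamma .
\]
Both $np(\mathcal L)$ and $\E\Gamma$ are at most $S_n(p)$. Also, $\Gamma$ is a $\sqrt{np(\mathcal L)}$-Lipschitz function of a standard Gaussian vector. Thus $\Gamma\le S_n(p)+\sqrt{2S_n(p)\ln(2/\delta)}$ with probability at least $1-\delta/2$. This proves (i).

\textit{Lower bound.}
Modulo one, a Gaussian variable of standard deviation $\sigma>0$ has density at most $1+1/\sigma$. Its distance to the integers therefore exceeds $\min\{1,\sigma\}/8$ with probability at least $1/2$. Apply this to $np_i+\sqrt n\,G_{p,i}$, whose variance is at least $np_i/2$. Since $n\wh p_{n,i}$ is an integer, summing over $i$ proves (ii).

\subsection{Proof of Thm.~\ref{thm:uniform}(i)}
We round $n$ up to a power of two. Let $\ell$ be the power of two in $(S/2,S]$, and let $K=\log_2(n/\ell)$, so that $K+1\le CL$. For a dyadic interval $I\subseteq(0,n]$, let $N_I$ be the counts observed during $I$, let $\pi_I=N_I/|I|$, and let $B_I$ be the increment of $B$ over $I$.

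\textit{The coupling.}
Couple $N_{(0,n]}$ and $B(n)=\sqrt n\,G_p$ by Lem.~\ref{lem:block}. Then go down the dyadic tree. Let $I$ have length $2m\ge2\ell$ and left half $I^-$. Given $N_I$, use fresh randomness to draw $(N_{I^-},A_{\pi_I}g_I)$ from the second coupling of Lem.~\ref{lem:block}, with $g_I\sim\mathcal N(0,I_S)$. Set
\[
B_{I^-}=\tfrac12B_I+\sqrt{m/2}\,A_pg_I .
\]
Within each interval of length $\ell$, order the samples uniformly at random and complete $B$ with an independent Brownian bridge. The counts are split by the correct conditional laws, so the samples are i.i.d.\ with law $p$. Each $g_I$ is standard Gaussian given everything drawn before it. Hence the $g_I$ are independent of each other and of $B(n)$, and this is L\'evy's construction of a Brownian motion with covariance $\Sigma_p$.

\textit{Multiples of $\ell$.}
Fix a multiple $t$ of $\ell$ in $(0,n]$ and a sign vector $v$. Let $I_0\supset I_1\supset\dots\supset I_K$ be the dyadic intervals containing $t$, with $|I_k|=n2^{-k}$. Successive midpoint interpolation gives
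\[
\Rem(t)=\frac tn\Rem(n)+\sum_{k<K}\theta_k\Big[N_{I_k^-}-\frac{N_{I_k}}2-\frac{\sqrt{|I_k|}}2A_{\pi_{I_k}}g_{I_k}\Big]
+\sum_{k<K}\theta_k\frac{\sqrt{|I_k|}}2\big(A_{\pi_{I_k}}-A_p\big)g_{I_k},
\]
where $\theta_k\in[0,1]$ is the value at $t$ of the tent function of height one on $I_k$. Take the inner product with $v$. By Lem.~\ref{lem:block} and (F2), the first term and the first sum together are in $\SE(S(K+1))$.

The terms of the last sum are conditionally centered Gaussian. By Eq.~\ref{eq:lip}, their conditional variances are at most $4x_k^2$, where $x_k=\sqrt{|I_k|}\,h(\pi_{I_k},p)$. The triangle inequality gives $x_{k+1}\le x_k/\sqrt2+y_k$, with $y_k=\sqrt{|I_{k+1}|}\,h(\pi_{I_{k+1}},\pi_{I_k})$. By (F3), the total conditional variance is at most $48(x_0^2+\sum_ky_k^2)$. Applying Eq.~\ref{eq:hell} to $x_0$, and conditionally to each $y_k$, gives
\[
\E\exp\Big(\frac1{12}\Big(x_0^2+\sum_{k<K}y_k^2\Big)\Big)\le2^{S(K+1)} .
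\]
By (F2), we conclude that $v^\transp\Rem(t)\in\SE(SL)$.

\textit{All times.}
Within an interval of length $\ell$, the vector $t(\wh p_t-p)$ moves by at most $2S$ in $\ell_1$-norm. With probability at least $1-e^{-u}$, the process $v^\transp B$ exceeds its value at the start of the interval by at most $\sqrt{2Su}$. Take $u=\ln(2^{S+K+1}/\delta)$, and apply a union bound over the sign vectors and the $2^K$ intervals. With probability at least $1-\delta$,
\[
\max_{t\le n}\|\Rem(t)\|_1\le C\big(\sqrt{SLu}+u\big)+2S+\sqrt{2Su}.
\]
Since $u\le C(S+L+\ln(1/\delta))$ and $S+L\le2SL$, the statement follows.

\subsection{Proof of Thm.~\ref{thm:uniform}(ii)}
If $L$ is below any given universal constant, the claim follows from Thm.~\ref{thm:fixed}(ii). So we assume that $L$ is large, and we round $n$ down to a power of two. Let $q=1/S\le1/3$ and $\omega=q(1-q)$. Each coordinate of $t(\wh p_t-p)$ is a random walk $X$ with centered $\textit{Bernoulli}(q)$ increments. At integer times, the same coordinate of $B$ is a random walk $X'$ with $\mathcal N(0,\omega)$ increments. A maximum over $t$ is at least the average, so it suffices to prove that under any coupling
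\begin{equation}\label{eq:onedim}
\frac1n\sum_{t=1}^n\E|X(t)-X'(t)|\ge c\sqrt L .
\end{equation}
We build a function of the path that detects the skewness of $X$ at about $L$ scales, but whose Lipschitz constant is only of order $\sqrt L$.

\textit{The test function.}
Below, $I$ and $J$ range over the dyadic intervals of $\{1,\dots,n\}$ with $\sigma_I:=\sqrt{\omega|I|}\ge1$. They form $K\ge L-C$ levels. Summing geometric series gives, for every $J$ and $r\ge1$,
\begin{equation}\label{eq:geom}
\sum_{I\subseteq J}|I|\sigma_I\le4|J|\sigma_J,\qquad\sum_{I\supseteq J}\sigma_I^{-r}\le4\sigma_J^{-r}.
\end{equation}
Let $H_I$ equal $-1$ on the left half of $I$, $+1$ on the right half, and $0$ elsewhere. For a path $x\in\R^n$ with increments $y_s=x(s)-x(s-1)$, where $x(0)=0$, define
\[
\theta_I=\frac1{|I|\sigma_I}\sum_tH_I(t)x(t)=\frac1{\sigma_I}\sum_sa_{I,s}y_s,\qquad a_{I,s}=\frac1{|I|}\sum_{t\ge s}H_I(t).
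\]
The weights $a_{I,s}$ lie in $[0,\frac12]$, vanish outside $I$, and are at least $\frac14$ on half of $I$. Let $M_I$ be the constant value on $I$ of $\sum_{J\supsetneq I}\cos(\theta_J)H_J$. The functions $H_J$ are orthogonal, so for every path and every level,
\begin{equation}\label{eq:parseval}
\sum_{I\text{ in the level}}\frac{|I|}nM_I^2\le K .
\end{equation}
Fix a smooth function $\chi:\R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $\Lambda=2\sqrt K$ and $\chi_I=\chi(M_I/\Lambda)$, and define
\[
F(x)=\sum_I\frac{|I|}n\,\sigma_I\sin(\theta_I)\,\chi_I .
\]

\textit{Lipschitz constant.}
We have
\[
n\frac{\partial F}{\partial x(t)}=\sum_{I\ni t}\cos(\theta_I)H_I(t)\chi_I+\sum_I|I|\sigma_I\sin(\theta_I)\frac{\partial\chi_I}{\partial x(t)} .
\]
The term $I$ of the first sum is within $C/\Lambda$ of the integral of $\chi(\cdot/\Lambda)$ from $M_I$ to $M_I+\cos(\theta_I)H_I(t)$. These integrals telescope along the intervals containing $t$. So the first sum is at most $2\Lambda+CK/\Lambda$ in absolute value. By Eq.~\ref{eq:geom}, the second sum is at most
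\[
\frac C\Lambda\sum_{J\ni t}\frac1{|J|\sigma_J}\sum_{I\subsetneq J}|I|\sigma_I\le\frac{CK}\Lambda
\]
in absolute value. Therefore
\begin{equation}\label{eq:Flip}
|F(x)-F(x')|\le C\sqrt K\cdot\frac1n\sum_t|x(t)-x'(t)| .
\end{equation}

\textit{Higher derivatives.}
Now view $F$ as a function of the increments, and write $\partial_s=\partial/\partial y_s$. Let $J(I,s)$ be the smallest dyadic interval containing both $I$ and $s$. Since $\partial_s\theta_J=a_{J,s}/\sigma_J$ vanishes for $s\notin J$, Eq.~\ref{eq:geom} and the chain rule give, for $1\le r\le4$,
\[
|\partial_s^r\sin\theta_I|\le\sigma_{J(I,s)}^{-r},\qquad|\partial_s^rM_I|\le4\sigma_{J(I,s)}^{-r},\qquad|\partial_s^r\chi_I|\le\frac C\Lambda\,\sigma_{J(I,s)}^{-r}.
\]
Grouping the intervals $I$ according to $J(I,s)$, we also have
\[
\sum_I\frac{|I|}n\,\sigma_I\,\sigma_{J(I,s)}^{-r}\le\frac4{n\omega}\sum_{J\ni s}\sigma_J^{3-r}.
\]
The right-hand side is $4K/(n\omega)$ for $r=3$ and at most $16/(n\omega)$ for $r=4$. In the third derivative, we separate the term where no derivative falls on $\chi_I$. This gives, uniformly over paths,
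\begin{equation}\label{eq:derivs}
\partial_s^3F=-\frac1{n\omega}\sum_Ia_{I,s}^3\cos(\theta_I)\chi_I+O\Big(\frac{\sqrt K}{n\omega}\Big),\qquad|\partial_s^4F|\le\frac C{n\omega}.
\end{equation}

\textit{Difference of the means.}
For $u\in[0,1]$, let $\E_u$ refer to independent increments, each centered Bernoulli with probability $u$ and Gaussian otherwise. Then $\frac d{du}\E_uF$ is the sum over $s$ of the change in the mean of $F$ when increment $s$ is switched from Gaussian to Bernoulli. The two laws have the same first two moments. Their third moments differ by $\omega(1-2q)$, and their fourth moments are at most $\omega$. We expand $F$ to third order around $y_s=0$, and then restore the random value of $y_s$ in $\partial_s^3F$. By the bound on $\partial_s^4F$, each of these steps costs $O(1/n)$ per index $s$. With Eq.~\ref{eq:derivs},
\begin{align*}
\frac d{du}\E_uF&=\frac{\omega(1-2q)}6\sum_s\E_u\partial_s^3F+O(1)\\
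&=-\frac{1-2q}6\sum_I\frac{|I|}n\,\bar a_I\,\E_u[\cos(\theta_I)\chi_I]+O(\sqrt K),
\end{align*}
where $\bar a_I=|I|^{-1}\sum_sa_{I,s}^3\ge1/128$ depends only on the level of $I$. Now $\cos(\theta_I)\chi_I\ge1-\theta_I^2/2-M_I^2/\Lambda^2$ and $\E_u\theta_I^2\le1/4$. By Eq.~\ref{eq:parseval}, the sum of $\frac{|I|}n\E_u[\cos(\theta_I)\chi_I]$ over any one level is at least $1-\frac18-\frac14$. Since $1-2q\ge1/3$, integrating over $u$ gives
\[
\E F(X')-\E F(X)\ge cK-C\sqrt K .
\]
For large $K$, this and Eq.~\ref{eq:Flip} imply Eq.~\ref{eq:onedim}.

\section{Proofs for the minimax scenario}
This section proves the statements of Sec.~\ref{sec:minimax}. We use two classical Gaussian inequalities. The first is due to \citet{anderson}: if $G$ is a centered Gaussian vector and $\mathcal C$ is a symmetric convex set, then $\P(G+y\in\mathcal C)\le\P(G\in\mathcal C)$ for every $y$.

The second is the isoperimetric inequality~\citep{borell}: if $Y$ is a $1$-Lipschitz function of a standard Gaussian vector and $\P(Y\le t)\ge\Phi(z)$, then $\P(Y\le t+u)\ge\Phi(z+u)$ for all $u\ge0$. Together with the usual bound on the Mills ratio, it gives, for $0<\delta'<\delta\le3/4$,
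\begin{equation}\label{eq:iso}
0\le Q_{\delta'}(Y)-Q_\delta(Y)\le\Phi^{-1}(1-\delta')-\Phi^{-1}(1-\delta)\le C\,\frac{\ln(\delta/\delta')}{\sqrt{\ln(1/\delta)}} .
\end{equation}
This applies to $W_S$ and, by (F1), to $\|G_p\|_V$.

\subsection{Proof of Thm.~\ref{thm:quantile}}
Write $\gamma(\delta)=Q_\delta(\|G_p\|_V)$ and $\eta=\delta/(16n)$. Then $S+\ln(1/\eta)\le Cn\rho^2$. By Eq.~\ref{eq:iso},
\begin{equation}\label{eq:shift}
|\gamma(\delta')-\gamma(\delta)|\le C/n\qquad\text{whenever }|\delta'-\delta|\le5\eta .
\end{equation}

\textit{Part (i).}
Since $\|\cdot\|_V\le\|\cdot\|_1$, Thm.~\ref{thm:fixed} at level $\eta$ gives
\[
\frac{\gamma(\delta+\eta)}{\sqrt n}-C\rho^2\le Q_\delta(\|\wh p_n-p\|_V)\le\frac{\gamma(\delta-\eta)}{\sqrt n}+C\rho^2 .
\]
We conclude by Eq.~\ref{eq:shift}.

\textit{Part (ii).}
By (F1), $\gamma(\delta)/\sqrt n\le C\rho$. The claim is thus trivial for $\rho>1$, and we assume $\rho\le1$. Let $m=n\rho^{2/3}$. Draw $P\sim\textit{Dirichlet}(mp)$, and then draw $n$ samples from $P$, with empirical distribution $\wh p$. Given the samples,
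\[
P\sim\textit{Dirichlet}\big((n+m)\bar p\big),\qquad\bar p=\frac{mp+n\wh p}{n+m}.
\]
Apply Thm.~\ref{thm:fixed} conditionally on the samples and on the randomness of the estimator, and write the Gaussian vector as $A_{\bar p}g$. The conditional law of $g$ is always $\mathcal N(0,I_S)$, so $g$ is independent of $(\bar p,\wt p)$. By Thm.~\ref{thm:fixed}, Eq.~\ref{eq:hell} and Gaussian concentration, there is an event $\Omega$ of probability at least $1-4\eta$ on which
\[
\Big\|P-\bar p-\frac{A_{\bar p}g}{\sqrt{n+m}}\Big\|_1\le C\rho^2,\qquad h(P,p)\le C\rho^{2/3},\qquad h(\wh p,P)\le C\rho,\qquad\|g\|_2\le C\rho\sqrt n .
\]
The function $h(\cdot,p)^2$ is convex, so $h(\bar p,p)\le h(\wh p,p)\le C\rho^{2/3}$ on $\Omega$. By (F1), on $\Omega$,
\[
\Big\|P-\bar p-\frac{A_pg}{\sqrt n}\Big\|_1\le C\rho^2+\Big(4h(\bar p,p)+\frac mn\Big)\frac{\|g\|_2}{\sqrt n}\le C\rho^{5/3}.
\]
Let $t=\gamma(\delta+5\eta)/\sqrt n$. Anderson's inequality, applied conditionally on $(\bar p,\wt p)$, gives
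\[
\P\Big(\Big\|\frac{A_pg}{\sqrt n}+\bar p-\wt p\Big\|_V\ge t\Big)\ge\P\big(\|G_p\|_V\ge t\sqrt n\big)\ge\delta+5\eta .
\]
Intersecting with $\Omega$, with probability larger than $\delta$ we have both $\|P-p\|_1\le C\rho^{2/3}$ and $\|P-\wt p\|_V\ge t-C\rho^{5/3}$. Hence there is a value $q$ of $P$ in this ball under which the second event has probability larger than $\delta$. We conclude by Eq.~\ref{eq:shift}.

\subsection{Proof of Lem.~\ref{lem:worst}}
\textit{Upper bound.}
The vector $(\sqrt{p_i}g_i)_i$ is the sum of $A_pg$ and $p\sum_i\sqrt{p_i}g_i$. These two terms are independent because $A_p\sqrt p=0$. By Anderson's inequality,
\[
\P(\|G_p\|_1>t)\le\P\Big(\sum_i\sqrt{p_i}\,|g_i|>t\Big).
\]
For $i\ne j$, the sum $\sqrt{p_i}|g_i|+\sqrt{p_j}|g_j|$ is the maximum of the absolute values of the two variables $\sqrt{p_i}g_i\pm\sqrt{p_j}g_j$. They have variance $p_i+p_j$ and correlation $(p_i-p_j)/(p_i+p_j)$. The probability that a centered bivariate Gaussian vector lies in a centered square is nondecreasing in the absolute value of the correlation~\citep{sidak}. So moving $p_i$ and $p_j$ closer together, with their sum fixed, makes the weighted sum stochastically larger. Finitely many such moves lead to the uniform distribution, and hence
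\begin{equation}\label{eq:schur}
\P\Big(\sum_i\sqrt{p_i}\,|g_i|>t\Big)\le\P(W_S>t).
\end{equation}

\textit{Lower bound.}
For $S\ge3$, write $|g_{S-1}|+|g_S|=\max_\pm|g_{S-1}\pm g_S|$. A union bound and Eq.~\ref{eq:schur} in dimension $S-1$ give $\P(W_S>t)\le2\P(W_{S-1}>t)$. By Eq.~\ref{eq:iso}, $w_S(\delta)\le w_{S-1}(\delta)+C$. We may therefore assume that $S$ is even.

Let $\epsilon_i$ be the sign of $g_i$, and let $\bar g$ be the average of the $g_i$. Then
\[
\|A_ug\|_1\ge\frac1{\sqrt S}\sum_i\epsilon_i(g_i-\bar g)=W_S-S^{-3/2}\Big(\sum_i\epsilon_i\Big)\Big(\sum_ig_i\Big).
\]
Suppose first that $\ln(1/\delta)\le2\sqrt S$. With probability at least $1-\delta/2$, both sums on the right are at most $\sqrt{2S\ln(8/\delta)}$ in absolute value, and the last term is then at most $C$ in absolute value. Hence $w_S(3\delta/2)\le Q_\delta(\|G_u\|_1)+C$, and Eq.~\ref{eq:iso} gives the claim.

Suppose now that $\ln(1/\delta)>2\sqrt S$. The event $\sum_i\epsilon_i=0$ is independent of $W_S$ and has probability at least $1/\sqrt{2S}$. On this event $\|A_ug\|_1\ge W_S$. Hence $w_S(\sqrt{2S}\,\delta)\le Q_\delta(\|G_u\|_1)$. Since $\sqrt{2S}\,\delta\le e^{-\sqrt S}$, Eq.~\ref{eq:iso} gives
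\[
w_S(\delta)-w_S(\sqrt{2S}\,\delta)\le C\,S^{-1/4}\ln(2S)\le C .
\]

\subsection{Proof of Thm.~\ref{thm:complexity}}
Eq.~\ref{eq:sharp} follows from Thm.~\ref{thm:quantile}(i) and Lem.~\ref{lem:worst}.

Let $s=S+\ln(1/\delta)$ and $\gamma=\gamma_S(\delta)$. We first check that $cs\le\gamma^2\le Cs$. Gaussian concentration gives $\gamma\le w_S(\delta)\le\sqrt S+\sqrt{2\ln(1/\delta)}$. Taking $p=(\frac12,\frac12,0,\dots,0)$ gives $\gamma\ge\Phi^{-1}(1-\delta/2)\ge c\sqrt{\ln(2/\delta)}$. For uniform $p$, the variable $\|G_p\|_1$ has mean $\sqrt{2(S-1)/\pi}$ and variance at most $1$. Its median is within $1$ of its mean, so $\gamma\ge\sqrt{2(S-1)/\pi}-1$. These three bounds give the claim.

Now let $n=\kappa\gamma^2/\varepsilon^2$ be an integer, with $\kappa\in[\frac12,2]$. Then
\[
\rho^2=\frac{s+\ln n}n\le C\varepsilon^2\ln(1/\varepsilon),\qquad\text{so}\qquad\rho^2+\rho^{5/3}\le C\varepsilon^{3/2}.
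\]
By Thm.~\ref{thm:quantile}(i), the quantile $Q_\delta$ of the error of the empirical distribution is at most $\varepsilon(\kappa^{-1/2}+C\sqrt\varepsilon)$ under every $p$. By Thm.~\ref{thm:quantile}(ii), for any estimator, the supremum over $p$ of this quantile is at least $\varepsilon(\kappa^{-1/2}-C\sqrt\varepsilon)$.

Hence there is a universal $C'$ such that the empirical distribution succeeds when $\kappa\ge1+C'\sqrt\varepsilon$, and every estimator fails when $\kappa\le1-C'\sqrt\varepsilon$. Failure extends to all smaller $n$, since an estimator may discard samples. Rounding $n$ to an integer changes $\kappa$ by $O(\varepsilon^2)$. This proves the first equality in Eq.~\ref{eq:complexity}, and Lem.~\ref{lem:worst} gives the second.

\end{document}
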